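# The value of timing in the repair of aging networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aging network can be repaired at a steady rate, or the same effort can be spread unevenly in time. We ask how much lifespan the choice of schedule can be worth. We work with the continuous-time interdependent network model of aging on a fixed finite graph, with schedules that are set in advance and treat all nodes alike, in the limit of rare failures. If killing the network takes $m\ge2$ failures in close succession, we prove that no schedule exceeds the mean lifespan under steady repair of the same average rate by more than a factor $m!$. This constant is best possible. For every $m\ge 2$ and every interdependence strictly between 0 and 1, we construct networks in which periodic pulses of repair come arbitrarily close to it. For independent nodes and for the complete graph, the factor is 1.

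---

In network models of aging, a component needs enough functioning neighbors both to survive and to be repaired [1]. Sun, Michaels and Mahadevan [2] made the repair rate of such a network a control variable, and obtained from a mean-field equation protocols with a single window of repair. Vural, Morrison and Mahadevan had earlier asked whether varying the repair rate at a fixed average could improve lifespan [1]. Here we ask for the largest possible size of that effect: over all networks and all schedules, by what factor can timing alone extend life?

In control theory, the advantage of a periodic input over its mean is called the gain of entrainment. Switching gives no gain for a scalar equation of the form used in the linear theory of [2], as shown in [3]. The gain has also been analyzed for small periodic perturbations of master equations [4] and for nonlinear cascades [5]. In reliability engineering, periodic scrubbing of stored data has been compared with scrubbing at random times, with a familiar factor of two for double errors [6,7]. For complete overhauls and $m$-fold errors that elementary comparison gives $m!$, the $m$th moment of a unit exponential variable. It does not cover the model of [2], in which repair attempts are random under every schedule, act on one node at a time, and can be blocked by other damage. We know of no earlier sharp bound that holds for all networks and all schedules.

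We find this bound in the regime where failures are rare compared with repairs, a classical limit in reliability theory [8]. We first reduce the network to decreasing kernels that record how dangerous a sequence of failures is, given the repair delivered between them. A multilinear form of the rising sun lemma then bounds what any schedule can achieve. Finally, we build networks that approach the bound by forcing damage to heal in a prescribed order.

## Network model with scheduled repair

### Stochastic model

Take a finite simple graph with node set $V$ and $N$ nodes. Fix an interdependence $I\in(0,1)$ and a death threshold $\phi_c\in(0,1)$. A node $v$ is *supported* if at most

$$s_v=\lfloor(1-I)\deg v\rfloor$$

of its neighbors are dead, that is, if at least a fraction $I$ are alive. We call $s_v$ its *tolerance*. Each node receives two independent Poisson streams of events.

- A *failure*, at rate $f$, kills the node. Unsupported nodes then die in an instantaneous cascade until every living node is supported.
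- A *repair attempt*, at rate $r(t)$, revives the node if it is dead and supported.

The network starts intact. It dies at the first time $\tau$ at which its vitality, the fraction of living nodes, is below $\phi_c$. These are the continuous-time rules behind the mean-field theory of [2].

A *protocol* is a deterministic, measurable, locally bounded function $r(t)\ge0$. Its cumulative *dose* is $R(t)=\int_0^t r$. It has *budget* $\bar r>0$ if

$$\mathbb E\tau<\infty\qquad\text{and}\qquad \mathbb E R(\tau)\le\bar r\,\mathbb E\tau. \tag{1}$$

Every protocol with $R(t)\le\bar rt$ qualifies. Indeed, at least half of the first $n$ unit intervals then carry a dose of at most $2\bar r$, and each of these is fatal with probability bounded below.

We write $L(\bar r)$ for the mean lifespan under the steady protocol $r\equiv\bar r$, and $L^*(\bar r)$ for the supremum of $\mathbb E\tau$ under (1). The supremum is taken separately for each $f$, with no restriction on the period or peak rate of the protocol.

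### Scars and the hit number

The state $D$ is the set of dead nodes, or an absorbing state $\dagger$ once the network has died. States are ordered by inclusion, with $\dagger$ on top. Let $F_v$ and $H_v$ be the maps that apply a failure and a repair attempt at $v$. Both preserve the order, and

$$H_v(D)\le D\le F_v(D). \tag{2}$$

For $X\subseteq V$, let $F_X$ be the composition of the $F_v$ with $v\in X$. It does not depend on the order of composition.

Some damage cannot be repaired, because dead nodes can block one another. A *scar* is a state fixed by every $H_v$. Repairing $D$ until nothing changes gives $\sigma(D)$, the largest scar below $D$. A scar $A$ is *$j$-resistant* if $\sigma F_X(A)=A$ whenever $|X|\le j$.

The *hit number* $m$ is the least $j$ for which $\dagger$ is the only $j$-resistant scar. Equivalently, it is the least $j$ for which repeated salvos of at most $j$ failures can kill the network, even with unlimited repair between salvos. **We assume throughout that $m\ge2$**, and "resistant" will mean $(m-1)$-resistant.

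Iterating the maps $\sigma F_X$ with $|X|<m$, starting from $\sigma(D)$, produces the least resistant scar above $\sigma(D)$. Call it $\Gamma(D)$. The map $\Gamma$ preserves order and is unchanged by repairs. We put $A_0=\Gamma(\emptyset)$, which differs from $\dagger$ by the definition of $m$.

### Reduced theory for rare failures

Let $A$ be resistant, $\mathbf v\in V^m$ and $\mathbf x\in[0,\infty)^{m-1}$. A *burst* applies failures at $v_1,\dots,v_m$ in turn, with a repair dose $x_i$ between the $i$th failure and the next, and then applies $\Gamma$. Call its random outcome $B(A,\mathbf v,\mathbf x)$. Bursts define a Markov chain on resistant scars, with rates

$$q(A,A')=\sum_{\mathbf v}\int\mathbb P\big(B(A,\mathbf v,\mathbf x)=A'\big)\,d\mathbf x\qquad(A'\ne A).$$

Let $\psi(A)$ be the mean time this chain takes to reach $\dagger$, and let $\psi_0=\psi(A_0)$. For $A\neq\dagger$ define the kernel

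$$K_A(\mathbf x)=\sum_{\mathbf v}\mathbb E\big[\psi(A)-\psi(B(A,\mathbf v,\mathbf x))\big].$$

We show in SI Sec. S1 that $K_A$ is bounded, nonnegative and nonincreasing in each variable, and that $\int K_A=1$.

For times $t_1<\dots<t_m$, let $\delta R$ be the vector of doses $R(t_{i+1})-R(t_i)$. Cut time into blocks $[b\ell,(b+1)\ell]$ for $b=0,1,\dots$, let $Q_b$ be the dose in block $b$, and put

$$W_b=\min_{A\ne\dagger}\int_{b\ell<t_1<\dots<t_m<(b+1)\ell}K_A(\delta R)\,d\mathbf t .$$

Two lemmas connect the kernels to the true lifespan (SI Sec. S2).

**Lemma 1.** *Fix the network, $\ell$ and $Q_{\max}$. There is a constant $C$ such that the following holds for every $f\le1$ and every protocol. If $0\le w_b\le W_b$, and $w_b=0$ whenever $Q_b>Q_{\max}$, then*

$$\sum_b w_b\,\mathbb P(\tau>b\ell)\le(\psi_0+Cf)f^{-m}.$$

**Lemma 2.** *Fix a periodic protocol with positive mean. Let $\bar k$ be the average over one period of*

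$$k(t_1)=\max_A\int_{t_1<t_2<\dots<t_m}K_A(\delta R)\,dt_2\cdots dt_m,$$

*where $A\ne\dagger$ ranges over the states reachable from $A_0$ by bursts, including $A_0$. Then $\liminf_{f\to0}f^m\,\mathbb E\tau\ge\psi_0/\bar k$.*

For steady repair we have $k\equiv\bar r^{-(m-1)}$, and $W_b/\ell$ tends to the same value as $\ell\to\infty$. Since $\sum_b\ell\,\mathbb P(\tau>b\ell)\ge\mathbb E\tau$, the two lemmas give

$$L(\bar r)\sim\psi_0\,\frac{\bar r^{\,m-1}}{f^m}\qquad(f\to0). \tag{3}$$

Power laws of this type are standard for rapidly repaired systems [8]. Equation (3) shows that $m$ can be read from the response to steady repair alone.

## Optimal timing of repair

### The factorial bound

**Theorem 1.** *For every fixed network with hit number $m\ge2$ and every $\bar r>0$,*

$$\limsup_{f\to0}\frac{L^*(\bar r)}{L(\bar r)}\le m!. \tag{4}$$

The key step is an inequality that makes no reference to networks. It limits how effectively a given dose can separate $m$ points in time (SI Sec. S3).

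**Lemma 3.** *Let $R$ be continuous and nondecreasing on $[0,\ell]$, with total increase $Q$. Let $K\ge0$ be nonincreasing in each of its $m-1$ variables. For every $\Delta>0$,*

$$\int_{0<t_1<\dots<t_m<\ell}K(\delta R)\,d\mathbf t\ \ge\ \frac{\ell^m}{m!\,(Q+\Delta)^{m-1}}\int_{[0,\Delta]^{m-1}}K .$$

*Proof of Theorem 1.* Fix $\varepsilon\in(0,1)$. Choose $\Delta$ so that every $K_A$ has integral at least $1-\varepsilon$ over $[0,\Delta]^{m-1}$. Then choose $\ell\ge(m-1)\Delta/(\varepsilon\bar r)$. Apply Lemma 3, followed by the tangent inequality $y^{-(m-1)}\ge m-(m-1)y$ at $y=(Q_b+\Delta)/(\bar r\ell)$. With $\gamma=m!$, this gives

$$W_b\ge w_b:=\frac{1-\varepsilon}{\gamma\,\bar r^{\,m-1}}\Big[(m-\varepsilon)\ell-(m-1)\frac{Q_b}{\bar r}\Big]_+ . \tag{5}$$

These weights vanish when $Q_b>2\bar r\ell$, so Lemma 1 applies. Its left side equals $\mathbb E\sum_{b:\,b\ell<\tau}w_b$. Keep only the blocks that end by time $\tau$. There are at least $\tau/\ell-1$ of them, and their total dose is at most $R(\tau)$. Using (3), we obtain

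$$(m-\varepsilon)\,\mathbb E\tau-\frac{m-1}{\bar r}\,\mathbb ER(\tau)\le\Big(\frac{\gamma}{1-\varepsilon}+o(1)\Big)L(\bar r), \tag{6}$$

uniformly over protocols with $\mathbb E\tau<\infty$. Under (1), the left side is at least $(1-\varepsilon)\mathbb E\tau$. Let $f\to0$ and then $\varepsilon\to0$. ∎

By (3), the theorem also bounds the saving in effort. To leading order, steady repair at the rate $(m!)^{1/(m-1)}\bar r$ does at least as well as every protocol with budget $\bar r$. This multiplier is 2 for $m=2$ and is asymptotic to $m/e$ for large $m$.

### Networks in which timing is worth nothing

**Theorem 2.** *If $m\ge 2$ and every $K_A$ is convex, then $L^*(\bar r)/L(\bar r)\to1$ as $f\to0$. The convexity condition holds for the graph without edges and for the complete graph.*

*Proof.* Choose $\varepsilon$ and $\Delta$ as above. Put $\kappa=m\Delta/\bar r$ and $\ell'=\ell-(m-1)\kappa$, with $\ell$ so large that $m\ell'\ge(m-\varepsilon)\ell$. In the integral defining $W_b$, restrict $t_1$ to the first $\ell'$ units of the block and the time gaps $\theta_i=t_{i+1}-t_i$ to $[0,\kappa]$.

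For fixed gaps, the average of $R(t_{i+1})-R(t_i)$ over $t_1$ is at most $\rho\theta_i$, where $\rho=\max\{Q_b/\ell',\bar r/m\}$. Jensen's inequality and monotonicity give

$$W_b\ge\ell'\min_A\int_{[0,\kappa]^{m-1}}K_A(\rho\boldsymbol\theta)\,d\boldsymbol\theta\ge(1-\varepsilon)\,\ell'\rho^{-(m-1)}.$$

For either value of $\rho$, we have $(\bar r/\rho)^{m-1}\ge m-(m-1)Q_b/(\bar r\ell')$. Hence (5) and (6) hold with $\gamma=1$. Since $L^*\ge L$, the first claim follows.

In the two graphs named, the states other than $\dagger$ are exactly the sets of fewer than $m$ nodes, and all their members are supported. The only scars are therefore $\emptyset$ and $\dagger$. A burst is fatal exactly when its nodes are distinct and none is repaired before the last failure. Thus $K_\emptyset$ is proportional to $\exp(-\sum_i i\,x_i)$, which is convex. ∎

### Networks that approach the bound

**Theorem 3.** *Let $m\ge2$, let $I,\phi_c\in(0,1)$, and let $\gamma<m!$. There is a network with hit number $m$ that has the following property. For every $\bar r>0$, some periodic on–off protocol, independent of $f$ and with $R(t)\le\bar rt$, satisfies*

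$$\liminf_{f\to0}\frac{\mathbb E\tau}{L(\bar r)}\ge\gamma .$$

The construction and proof are in SI Sec. S4. The network has $m$ hubs, each attached to a long stack of layers that acts as a timer. The failure of a hub kills its timer. The timer can heal only one layer at a time, so it needs an almost deterministic dose $\Lambda$ to recover. The failure of another hub resets every unfinished timer, and the network collapses when all $m$ timers are down together.

Under steady repair, the $m$ hub failures are therefore fatal if each comes within a time $P\approx\Lambda/\bar r$ of the one before. If the same dose is given as one short pulse per period $P$, all $m$ failures must fall between the same two pulses. Per period, the fatal failure times fill a cube of volume $P^m$ in the first case and a simplex of volume $P^m/m!$ in the second.

### Repair at a price

Reference [2] charges a price $\alpha>0$ per unit dose instead of fixing a budget. Its undiscounted linear objective, run until death and with survival in place of vitality, is

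$$J=\mathbb E\tau-\alpha\,\mathbb ER(\tau).$$

Let $J^*$ be the supremum of $J$ over protocols with finite mean lifespan, and let $J_{\rm st}$ be its supremum over constant rates.

**Corollary.** *For every fixed network with hit number $m\ge2$, we have $\limsup_{f\to0}J^*/J_{\rm st}\le m!$. The constant is best possible for all $I,\phi_c\in(0,1)$.*

*Proof.* The functions $f^mL(r)$ are nondecreasing in $r$, so the convergence in (3) is uniform on $[0,1/\alpha]$. Maximizing $(1-\alpha r)r^{m-1}$ gives $J_{\rm st}\sim L(r_\alpha)/m$, where $r_\alpha=(m-1)/(m\alpha)$. For the upper bound, use (6) with $\bar r=(m-1)/((m-\varepsilon)\alpha)$, and let $f\to0$ and then $\varepsilon\to0$. For sharpness, the protocol of Theorem 3 with $\bar r=r_\alpha$ has $J\ge\mathbb E\tau/m$. ∎

## Discussion

When failures are rare, the exponent that describes how lifespan responds to steady repair also determines the most that scheduling can add. If lifespan grows as $r^{m-1}$, timing can multiply it by at most $m!$. The bound needs no further knowledge of the wiring. Its proof uses only the order properties of failure and repair, so it applies equally to the directed networks of [1].

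Whether any gain is available does depend on the wiring. There is none for independent or fully connected nodes. In our examples the gain arises because damage must heal in sequence and unfinished repair is lost at the next failure. For $I>1/2$, the nodes that hold this unfinished repair can be an arbitrarily small fraction of the network, so a description in terms of vitality alone does not detect them.

Our results take $f\to0$ on a fixed graph. They are not uniform in $N$, and they do not determine the gain for the random graphs simulated in [2]. They also exclude feedback and node-specific repair. The extremal networks are designed for the purpose, and those for $I\le1/2$ rely on early scarring and on auxiliary components. Their pulses have a large ratio of peak to mean rate. The sharp constant under a prescribed bound on that ratio remains open.

## Supplementary Information

### S1. Properties of the kernels

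Let $\Theta_N$ be a sum of $N$ independent unit exponential variables. In a state that is not a scar, successful repairs occur at rate at least 1 per unit dose, and at most $N$ of them are possible. In the absence of failures, the dose needed to reach a scar is therefore stochastically at most $\Theta_N$.

Start at a resistant $A$ and apply fewer than $m$ failures, at a set $X$ of nodes, with any repairs in between. By (2) the state stays between $A$ and $F_X(A)$, so its scar is $A$. If a burst reaches a scar during one of its gaps, it has thus returned to $A$, and the remaining failures are too few to change the outcome. Hence

$$\mathbb P\big(B(A,\mathbf v,\mathbf x)\ne A\big)\le\prod_i\mathbb P(\Theta_N>x_i), \tag{S1}$$

and all the rates $q$ are finite.

A resistant $A\ne\dagger$ is not $m$-resistant. Some burst without repair attempts therefore moves it, and the total rate out of $A$ is positive. Every jump goes upward, so $0<\psi(A)<\infty$.

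Realize each gap of a burst with its own stream of repair attempts. By (2), $B$ is then nondecreasing in $A$ and nonincreasing in each $x_i$. Drive all copies of the reduced chain by one Poisson process of bursts, marked by their nodes, gaps and repair streams. By (S1), the bursts that move some resistant state have finite intensity. This coupling preserves order, so $\psi$ is nonincreasing. In particular, $\psi\le\psi_0$.

It follows that $K_A$ is nonnegative, nonincreasing in each variable, and at most $N^m\psi_0$ times the right side of (S1). The equation for the mean absorption time gives

$$\int K_A=\sum_{A'\neq A}q(A,A')\,[\psi(A)-\psi(A')]=1.$$

Extend $\psi$ to all states by $\psi(D)=\psi(\Gamma(D))$. Along the original process, $\psi(D_t)$ starts at $\psi_0$, never increases, and vanishes at death.

### S2. From kernels to lifespans

*Proof of Lemma 1.* Suppose the network is alive in state $D$ at time $b\ell$, and let $A=\sigma(D)$.

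First let $A$ be resistant. Then $\psi(D)=\psi(A)$ and $D\ge A$, so the expected decrease of $\psi$ during the block is at least that for a process started at $A$. The probability density for exactly $m$ failures in the block, at specified nodes and ordered times, is $f^me^{-Nf\ell}$. Given these failures, $\Gamma$ of the final state has the law of $B(A,\mathbf v,\delta R)$. The expected decrease is therefore at least $f^me^{-Nf\ell}W_b$. The total decrease over all blocks is at most $\psi_0$, so

$$\sum_bw_b\,\mathbb P\big(\tau>b\ell,\ \sigma(D_{b\ell})\text{ is resistant}\big)\le\psi_0e^{Nf\ell}f^{-m}.$$

Now suppose that $A$ is not resistant and $Q_b\le Q_{\max}$. Choose $X$ with $|X|<m$ and $\sigma F_X(A)>A$. With probability at least $e^{-NQ_{\max}}(1-e^{-f\ell})^{m-1}$, the block contains no repair attempt and every node of $X$ fails. The scar then grows strictly.

The scar $\sigma(D_t)$ never shrinks, and it can grow at most $N$ times. The expected number of blocks of this second kind is therefore $O(f^{-(m-1)})$, uniformly in the protocol. Since $w_b\le N^m\psi_0\ell^m$, adding the two contributions proves the lemma. ∎

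*Proof of Lemma 2.* Using the same Poisson streams, define a modified process that starts at rest in $A_0$. A failure that finds it at rest begins an *excursion*. The excursion ends as soon as the state is a scar, possibly at once. That scar is replaced by its image under $\Gamma$, and the process rests again. If an excursion receives an $(m+1)$th failure, the process is sent to $\dagger$.

These changes only raise the state, so the modified lifespan $\tau'$ is at most $\tau$. All resting states other than $\dagger$ are reachable from $A_0$ by bursts.

Periodicity gives

$$C_1:=\sup_t\int_t^\infty\mathbb P\big(\Theta_N>R(t')-R(t)\big)\,dt'<\infty .$$

Thus $k$ is bounded. Moreover, after any failure, the conditional probability of another failure in the same excursion is at most $NfC_1$.

Consider an excursion from $A$ that begins at time $t$. Its first failure is at a uniformly distributed node. There are three cases.

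- With fewer than $m$ failures, it returns to $A$.
- With exactly $m$, its outcome is that of a burst. The later failures have density at most $f^{m-1}$, and the failure streams are independent of the repair streams. This case contributes at most $f^{m-1}k(t)/N$ to the expected decrease of $\psi$.
- More than $m$ failures occur with probability at most $(NfC_1)^m$, and decrease $\psi$ by at most $\psi_0$.

Excursions begin at rate at most $Nf$. We may assume $\mathbb E\tau<\infty$, so that the total decrease is $\psi_0$. If $P$ is the period, then for a constant $C_2$,

$$\psi_0\le f^m\,\mathbb E\int_0^{\tau'}\big(k(t)+C_2f\big)\,dt\le f^m(\bar k+C_2f)(\mathbb E\tau+P).$$

Letting $f\to0$ proves the lemma. ∎

### S3. A multilinear rising sun inequality

We prove Lemma 3. Estimate (S3) below is the classical rising sun, or continuous ballot, estimate [9,10]. The additional step is a localized version, (S4), which can be iterated.

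Assume $R(0)=0$. Put $\tilde R=R$ on $[0,\ell)$ and $\tilde R(\ell)=Q+\Delta$. For $t<\ell$, let $u(t)$ be the largest $u\ge0$ such that

$$t'-t\ge u\,\big(\tilde R(t')-R(t)\big)\qquad\text{for all }t'\in[t,\ell].$$

It is at most $\ell/\Delta$. For $u\ge0$ define

$$y_u(t)=t-u\tilde R(t),\qquad \underline y_u(t)=\inf_{t\le t'\le\ell}y_u(t'),\qquad U_u=\{t<\ell:u(t)\ge u\}.$$

Then $U_u$ is exactly the set of $t<\ell$ at which $y_u(t)=\underline y_u(t)$.

Since $y_u(t')-y_u(t)\le t'-t$ for $t\le t'$, the nondecreasing function $\underline y_u$ is 1-Lipschitz. It is locally constant on $(0,\ell)\setminus U_u$, because $y_u$ is continuous there and lies strictly above it. Consequently, for $0\le t\le t^*\le\ell$,

$$|U_u\cap[t,t^*]|\ge\underline y_u(t^*)-\underline y_u(t). \tag{S2}$$

On the whole interval, using $\underline y_u(0)\le0$, this gives

$$|U_u|\ge\ell-u(Q+\Delta). \tag{S3}$$

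Next fix $t<\ell$, $u\in[0,u(t)]$ and $x\in[0,\Delta]$. Let $t^*$ be the last time in $[t,\ell]$ with $R(t^*)\le R(t)+x$. Every $t'\in[t^*,\ell]$ satisfies $\tilde R(t')-R(t)\ge x$, and so

$$y_u(t')-y_u(t)\ge(u(t)-u)\big(\tilde R(t')-R(t)\big)\ge(u(t)-u)\,x .$$

By (S2), $|U_u\cap[t,t^*]|\ge(u(t)-u)x$. Decomposing a nonincreasing function $g\ge0$ into its level sets, we obtain

$$\int_{U_u\cap[t,\ell]}g\big(R(t')-R(t)\big)\,dt'\ge(u(t)-u)\int_0^\Delta g. \tag{S4}$$

It follows that, for every integer $j\ge0$,

$$\int_t^\ell\frac{u(t')^j}{j!}\,g\big(R(t')-R(t)\big)\,dt'\ge\frac{u(t)^{j+1}}{(j+1)!}\int_0^\Delta g. \tag{S5}$$

For $j=0$ this is (S4) with $u=0$. For $j\ge1$, multiply (S4) by $u^{j-1}/(j-1)!$ and integrate over $u\in[0,u(t)]$.

Apply (S5) to the variables $t_m,t_{m-1},\dots,t_2$ in turn, with $j=0,1,\dots,m-2$. At each step the partly integrated kernel is still nonincreasing in its remaining variables. The integral in Lemma 3 is therefore at least

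$$\int_0^\ell\frac{u(t_1)^{m-1}}{(m-1)!}\,dt_1\ \int_{[0,\Delta]^{m-1}}K .$$

By (S3), the first factor is at least

$$\int_0^{\ell/(Q+\Delta)}\big(\ell-u(Q+\Delta)\big)\frac{u^{m-2}}{(m-2)!}\,du=\frac{\ell^m}{m!\,(Q+\Delta)^{m-1}}.\qquad∎$$

### S4. Extremal networks

We prove Theorem 3, first for $I>1/2$. Put $\beta=1-I<1/2$.

**Construction.** Choose an integer $z$ with $\beta z\ge m+1$ and $(1-2\beta)z\ge1$. Then choose an integer $M\ge m+1$ with

$$\beta(2M+m+z)\le M,\qquad\beta(mM+z+1)\le mM-1 .$$

For integers $a,n\ge2$, the network has four parts.

1. There are $m$ *hubs* $h_1,\dots,h_m$.
2. Each hub $h_c$ has a *timer*, made of layers $T_{c,1},\dots,T_{c,a}$ of $M$ nodes each, together with $M^2$ *fuses*. Consecutive layers are completely joined, and every node in these layers is joined to all $m$ hubs. Each $w\in T_{c,1}$ has $M$ fuses of its own, joined only to $w$ and $h_c$.
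3. The *body* consists of sets $Z_0,\dots,Z_n$ with $|Z_j|=z+j$. Consecutive sets are completely joined, and $Z_0$ is completely joined to every $T_{c,1}$.
4. *Anchor* edges run from the hubs, the timer layers and $Z_0$ to nodes of $Z_n$. Each node of $Z_n$ receives at most one.

An extra edge raises a tolerance by 0 or 1. By the choice of $z$ and $M$, the numbers of anchors can therefore be set to give the following tolerances.

| Node | Tolerance |
|---|---|
| fuse | $0$ |
| in a timer layer | $M$ |
| hub | at least $m$ plus its number of non-anchor edges |
| in $Z_0$ | $mM-1$ |
| in $Z_j$, $j\ge1$ | at least $m+1$, and less than $\lvert Z_{j-1}\rvert$ |

The number of anchors does not depend on $n$. For each $a$, take $n$ large enough that $Z_n$ can receive them all, and that $m$ plus the number of nodes outside the body is less than $N\min\{\phi_c,1-\phi_c,1/4\}$.

**Fatal sets.** The failure of $h_c$ kills its fuses. Each node of $T_{c,1}$ then has at least $M+1$ dead neighbors and dies, and the later layers follow in turn. If all the layers $T_{c,1}$ are dead together, then $Z_0,Z_1,\dots,Z_n$ die in turn, which is fatal. The set of all hubs is thus fatal from every state.

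Let $X$ be any other set of at most $m$ nodes. Let $D_X$ consist of $X$, the timers of the hubs in $X$, and the fuses adjacent to nodes of $X$. We count neighbors in $D_X$.

- A fuse outside $D_X$ has none.
- A node of a timer layer that lies outside $D_X$ has at most $m$, all of them in $X$.
- A hub has at most $m$ among its anchor neighbors.
- A node of $Z_0$ has at most $(m-1)M+m\le mM-1$.
- Any other body node has at most $m+1$.

Hence $F_X(\emptyset)\subseteq D_X$, and $D_X$ is not fatal. The last three counts also show that all hubs and body nodes are supported, so they can be repaired. Each timer can then be repaired in the order $T_{c,a},\dots,T_{c,1}$, followed by its fuses. Thus $\sigma F_X(\emptyset)=\emptyset$. The hit number is therefore $m$, and $A_0=\emptyset$.

In a burst consisting of the $m$ hubs, the first body node to die, if there is one, lies in $Z_0$. This requires all first layers to be dead, and is then fatal. If no body node dies, the same repair order restores $\emptyset$. So $\emptyset$ and $\dagger$ are the only states reachable by bursts, and

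$$K_\emptyset(\mathbf x)=\psi_0\sum_\pi p_\pi(\mathbf x).$$

Here $\pi$ runs over the $m!$ orders of the hubs, and $p_\pi(\mathbf x)$ is the probability that the corresponding burst is fatal.

**Healing dose.** Let $\xi_{c,j}$ be independent variables, each the maximum of $M$ independent unit exponentials, and put $\Lambda=a\,\mathbb E\xi_{1,1}$. Fix $\varepsilon\in(0,1)$. Below, $o(1)$ refers to $a\to\infty$ with $M$ and $\varepsilon$ fixed.

For an upper bound on $p_\pi$, count only the attempts that respect the repair order just given. In any gap of the burst, the dose needed to restore $\emptyset$ is then stochastically at most

$$\Theta=\xi'+\max_c\sum_{j=1}^a\xi_{c,j}+\xi''.$$

Here $\xi'$ and $\xi''$ are maxima of $m$ and $mM^2$ further unit exponentials, and account for the hubs and the fuses. With $S(x)=\mathbb P(\Theta>x)$, we have

$$p_\pi(\mathbf x)\le\prod_iS(x_i),\qquad\mathbb E(\Theta-\Lambda)^2=O(a). \tag{S6}$$

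For a lower bound, suppose timer $c$ is entirely dead at the start of a gap. Fix $j<a$, and consider the first successful repair among its fuses and its layers $1,\dots,j$. It cannot be at a fuse, whose neighbor in $T_{c,1}$ is dead. A node in layer $i\le j$ already has $M$ dead neighbors on the side of the fuses, so it needs all of layer $i+1$ to be alive. This first repair therefore occurs in layer $j$, and only after layer $j+1$ has healed completely.

Every node of layer $j$ must then receive a fresh attempt. It follows that $T_{c,1}$ and the fuses stay entirely dead for a dose that is stochastically at least $\sum_{j=2}^a\xi_{c,j}$.

If they are still entirely dead when the next hub fails, that hub supplies the extra dead neighbor needed to kill $T_{c,2},\dots,T_{c,a}$ again. If this happens in every gap for every timer already started, the $m$th failure is fatal. By the law of large numbers, $p_\pi=1-o(1)$ uniformly on $[0,(1-\varepsilon)\Lambda]^{m-1}$. Since $\int K_\emptyset=1$,

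$$\psi_0\,m!\le\frac{1+o(1)}{\big((1-\varepsilon)\Lambda\big)^{m-1}}. \tag{S7}$$

**Pulses.** Put $Q=(1+\varepsilon)\Lambda$ and $P=Q/\bar r$. In each period of length $P$, take $r=0$ for a time $(1-\varepsilon)P$ and then $r=\bar r/\varepsilon$. This protocol satisfies $R(t)\le\bar rt$. By (S6) and Chebyshev's inequality,

$$\eta:=\sum_{j\ge1}S(jQ)\le\sum_{j\ge1}\frac{\mathbb E(\Theta-\Lambda)^2}{(j\varepsilon\Lambda)^2}=o(1).$$

For every $t$, the integral of $S(R(t')-R(t))$ over $t'\in[t,t+P]$ is at most $P$, and its integral over $t'>t+P$ is at most $P\eta$.

We integrate $\prod_iS(R(t_{i+1})-R(t_i))$ over $t_1\in[0,P]$ and $t_1<\dots<t_m$. Configurations with some time gap longer than $P$ contribute at most $(m-1)\eta(1+\eta)^{m-2}P^m$. The remaining configurations have total volume $P^m$, and fall into three classes.

- Those with some $t_i$ inside a pulse have volume at most $m\varepsilon P^m$.
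- Those with no $t_i$ inside a pulse, but with a gap spanning a whole pulse, have integrand at most $S(Q)\le\eta$.
- Those with all $t_i$ in the same interval between pulses have volume at most $P^m/m!$.

Together with (S6) and (S7), this yields

$$\bar k\,\bar r^{\,m-1}\le\psi_0\,m!\,Q^{m-1}\Big(\frac1{m!}+m\varepsilon+o(1)\Big)\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{m-1}\Big(\frac1{m!}+m\varepsilon\Big)+o(1).$$

Choose $\varepsilon$ small and then $a$ large, so that the right side is below $1/\gamma$ (we may assume $\gamma>0$). Neither choice depends on $\bar r$. For this fixed network, Lemma 2 and (3) give $\liminf_{f\to0}\mathbb E\tau/L(\bar r)\ge\gamma$.

**The case $I\le1/2$.** Let $G$, with $N$ nodes, be the network just built for interdependence $3/4$ and death threshold $1/2$. A node of degree $d$ in $G$ needs $\lceil3d/4\rceil$ living neighbors. Give it $d'$ new neighbors, called *stubs*, where $d'\ge0$ is chosen so that

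$$\lceil I(d+d')\rceil=\lceil3d/4\rceil .$$

Such a $d'$ exists because the left side starts no higher than the right and grows in steps of 0 or 1.

Attach $\lceil1/I\rceil$ private leaves to each stub. When a stub fails, its leaves die. Neither the stub nor its leaves are then supported, so they stay dead forever. Once all stubs are dead, the nodes of $G$ obey at interdependence $I$ exactly the rules they obeyed at $3/4$.

It remains to match the death threshold. Add a disjoint clique $\mathcal C$, large enough that its nodes have tolerance at least $m$, and some isolated edges. If $N'$ is the new number of nodes, we require

$$N/3<\phi_cN'-|\mathcal C|<2N/3. \tag{S8}$$

An extra isolated edge raises the middle quantity by $2\phi_c<2$, and an extra clique node lowers it by $1-\phi_c<1$. Since $N>6$, condition (S8) can be met.

An isolated edge also dies permanently after one failure. Every 1-resistant scar other than $\dagger$ therefore contains the set $A_*$ of all stubs, their leaves and the endpoints of the isolated edges.

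Start from $A_*$ and apply at most $m$ failures. If the body does not collapse, more than $|\mathcal C|+3N/4$ nodes remain alive, and repair restores $A_*$. If it collapses, fewer than $|\mathcal C|+N/4$ remain. By (S8), exactly the second outcome is fatal.

The enlarged network thus has hit number $m$ and $A_0=A_*$, and its bursts lead only to $A_*$ or $\dagger$. Its constant $\psi_0$ and its kernel at $A_0$ are those of $G$. Lemma 2 and (3) give the same lower bound on the gain, which completes the proof of Theorem 3. ∎
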